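# Superactivation of the Message Capacity of Myopic Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reliable communication over finite memoryless arbitrarily varying channels (AVCs) whose adversary sees a noisy copy of the whole transmission before choosing the states. The encoder may use private randomness. There is no shared randomness, cost constraint or secrecy requirement. Against an oblivious adversary, two channels of zero capacity are known to have zero capacity in parallel. We show that this fails against a myopic adversary, even one that attacks both channels jointly. We construct a four-input channel of zero capacity, $k$ copies of which raise the capacity of every zero-capacity oblivious AVC to exactly the smaller of $k$ bits and its random-code capacity. A second family of zero-capacity channels reaches within $\log 6$ bits of the logarithm of its input alphabet size when paired with any oblivious AVC of positive random-code capacity. For channels with an input on which the state has no effect, activation by an oblivious AVC is characterized by two overwritability conditions from keyless authentication. Finally, superactivation holds on an open set of channel pairs, and it is impossible when both observation channels are deterministic.

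## I. Introduction

Suppose that an adversary can shut down each of two channels, in the sense that neither can carry even one bit reliably at any blocklength. The transmitter now uses the two side by side. The adversary keeps all of its powers and may coordinate its attacks. If a positive rate becomes achievable, we say that the capacity is *superactivated*.

This cannot happen for classical AVCs with an oblivious adversary. Their capacity vanishes exactly when they are symmetrizable, and a product of symmetrizable channels is symmetrizable. We show that it does happen for *myopic* AVCs, where the adversary observes the codeword non-causally through a memoryless channel.

The construction comes from a distinction made by Bakshi and Kosut [1] in their study of authentication. An adversary may be able to forge an output distribution for every input *symbol*, or only on average over each known input *distribution*. In the second case, the forged output can look like noise while remaining correlated with the input. A second channel of zero capacity can expose this correlation. It only has to deliver a short list in which one entry is a sample of the input.

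### A. Related work

The random-code capacity of an oblivious AVC was found in [5]. Without shared randomness, the capacity is either this value or zero [6], according to symmetrizability [7], [8]. Positivity against an adversary that sees the codeword exactly goes back to [9]. Myopic AVCs are studied in [10]–[12]. In particular, Budkuley et al. [12] give a symmetrizability condition that forces zero capacity, and prove it necessary in a sufficiently myopic regime.

Superactivation is known for quantum capacity [13] and for the secrecy capacity of arbitrarily varying wiretap channels [14], [15]. Schaefer, Boche and Poor [16] show that it is impossible for ordinary message transmission over oblivious AVCs, and describe it as a feature unique to secure communication. Other classical examples use channels with memory [18], or restrict the jammer by tying its states across the branches [17]. We know of no earlier example for the message capacity of memoryless classical channels with an unconstrained adversary.

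In authentication, $U$-overwritability was introduced in [4] and distribution overwritability in [1]. The multi-letter form of the latter characterizes zero authentication capacity [2]. Our attack uses the step-by-step matching of output distributions from [3], where the adversary receives feedback of the channel output. Our adversary has no feedback, and we design the channel so that it can compute the relevant outputs itself. Our codes combine the payload-and-tag architecture and the message-dependent subsets of [1] with the idea of pruning a decoded list using a short tag [19]. Here the tag itself is delivered only as a member of a list.

### B. Our contribution

Write $C(\mathcal W)$ for the capacity of a myopic AVC $\mathcal W$ with stochastic codes and maximal error. Write $C_{\mathrm r}(\mathcal A)$ for the random-code capacity of an oblivious AVC $\mathcal A$, and $\otimes$ for parallel use. Formal definitions are in Section II. Every claim of zero capacity below also holds under average error, with an adversary that is not told the message.

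*1) Superactivation.* One fixed channel activates every zero-capacity oblivious AVC with $C_{\mathrm r}>0$, and the resulting capacity can be determined exactly.

**Theorem 1.** *There is a myopic AVC $\mathcal G$ with four inputs, three outputs and six states with the following property. For every $k\ge1$ we have $C(\mathcal G^{\otimes k})=0$, and for every oblivious AVC $\mathcal A$ with $C(\mathcal A)=0$,*
$$C(\mathcal A\otimes\mathcal G^{\otimes k})=\min\{C_{\mathrm r}(\mathcal A),\,k\}.$$

Thus enough copies of $\mathcal G$ do as much for $\mathcal A$ as unlimited shared secret randomness. The effect can also be nearly as large as the input alphabet permits, even when the partner is arbitrarily weak.

**Theorem 2.** *For every $K\ge3$ there is a myopic AVC $\mathcal H_K$ with $3K$ inputs and $C(\mathcal H_K)=0$ such that, for every oblivious AVC $\mathcal A$ with $C_{\mathrm r}(\mathcal A)>0$,*
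$$C(\mathcal A\otimes\mathcal H_K)\ge\log(3K)-\log6 .$$

*2) Connection to overwritability.* Call an input *idle*, with law $q$, if its output has distribution $q$ in every state. The channel $\mathcal G$ has such an input. For all channels of this kind, the two conditions of Definition 3 determine when an oblivious partner causes superactivation.

**Theorem 3.** *Let $\mathcal W$ be a myopic AVC with an idle input of law $q$. Let $\mathcal A$ be an oblivious AVC with $C(\mathcal A)=0<C_{\mathrm r}(\mathcal A)$. Then:*

*(a) $C(\mathcal W)=0$ if and only if $\mathcal W$ is block overwritable to $q$.*

*(b) $C(\mathcal A\otimes\mathcal W)=0$ if and only if $\mathcal W$ is $U$-overwritable to $q$.*

*3) The role of observation noise.* Superactivation requires randomness in the adversary's observation. The next result covers oblivious adversaries, omniscient adversaries, and those that see any fixed function of each input symbol.

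**Theorem 4.** *A myopic AVC with a deterministic observation channel has zero capacity if and only if it is $U$-symmetrizable. Consequently, two zero-capacity AVCs with deterministic observation channels have zero capacity in parallel.*

On the other hand, superactivation does not depend on zeros or exact coincidences among the transition probabilities.

**Theorem 5.** *For suitable fixed alphabets, there is a nonempty open set of pairs $(\mathcal A,\mathcal W)$, with $\mathcal A$ oblivious and $\mathcal W$ myopic, such that $C(\mathcal A)=C(\mathcal W)=0$ and $C(\mathcal A\otimes\mathcal W)>0$. In particular, all transition probabilities can be taken positive.*

It follows that no condition preserved under products, such as $U$-symmetrizability, can characterize zero capacity for myopic AVCs with stochastic codes. We do not give a single-letter characterization for general myopic AVCs. We also do not claim superactivation of the authentication capacity.

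## II. Model and Notation

*Notation.* All alphabets are finite, logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $q^{\otimes n}$ for the $n$-fold product of $q$. Our use of types follows [20].

*a) Channel.* A myopic AVC $\mathcal W=(W,U)$ consists of a main channel $W(y|x,s)$ and an observation channel $U(z|x)$. Both are memoryless, and $Y$ and $Z$ are conditionally independent given $(X,S)$. The AVC is *oblivious* if $Z$ is constant. The product $\mathcal W_1\otimes\mathcal W_2$ has main channel $W_1\otimes W_2$ and observation channel $U_1\otimes U_2$, and every pair of states is allowed.

*b) Codes.* An $(N,n)$-code consists of a stochastic encoder $P_{X^n|M}$ on messages $m\in[N]$ and a deterministic decoder $\Phi:\mathcal Y^n\to[N]$. The encoder's randomness is private.

*c) Adversarial strategies.* A strategy is a kernel $Q(s^n|z^n)$, chosen with knowledge of the code. On a product channel, a single adversary sees both observations and chooses both state sequences. For an input distribution $P$ on $\mathcal X^n$, let $\mathcal O(P)$ be the set of output distributions produced by all strategies. This set is compact and convex.

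*d) Error probabilities.* Let $e(m,Q)$ be the probability that $\Phi(Y^n)\ne m$ when $m$ is sent and $Q$ is used. The maximal error is $\max_m\max_Q e(m,Q)$, so under this criterion the strategy may depend on the message. The average error is $\max_Q\frac1N\sum_m e(m,Q)$.

*e) Capacity.*

**Definition 1 (Capacities).** $C(\mathcal W)$ is the supremum of the rates $\liminf_n\frac1n\log N_n$ of sequences of $(N_n,n)$-codes whose maximal error tends to zero. For an oblivious AVC,
$$C_{\mathrm r}=\max_{P_X}\min_{P_S}I(X;Y)=\min_{P_S}\max_{P_X}I(X;Y),$$
where $X$ and $S$ are independent.

**Definition 2 ($U$-symmetrizability).** $\mathcal W$ is $U$-symmetrizable if there is a kernel $Q(s|z,x')$ such that, for every $y$,
$$\sum_{z,s}U(z|x)\,Q(s|z,x')\,W(y|x,s)$$
is symmetric in $(x,x')$. For an oblivious AVC this is ordinary symmetrizability.

An oblivious AVC of zero capacity is symmetrizable. This is classical [6], [8], and is also a case of Theorem 4.

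**Definition 3 (Overwritability to $q$).** Let $q$ be a distribution on $\mathcal Y$. We call $\mathcal W$ *block overwritable to $q$* if $q^{\otimes n}\in\mathcal O(P)$ for every $n$ and every $P$ on $\mathcal X^n$. We call it *$U$-overwritable to $q$* if some kernel $Q(s|z)$ satisfies
$$\sum_{z,s}U(z|x)\,Q(s|z)\,W(y|x,s)=q(y)\qquad\text{for all }x,y.$$

When $q$ is the no-adversary output distribution of a decoy symbol, these are the conditions of [1], [2], [4] for that decoy. The first is the multi-letter version of $(U,\mathcal X)$-distribution overwritability.

We use three standard tools, which are justified in the Appendix.

**Lemma 1.** *Let $X_1,\dots,X_L$ be independent input blocks, with output blocks $Y_1,\dots,Y_L$. Let each $f_l(x,y)$ take values in $[0,1]$, and let $\alpha_l$ be the largest value of $\mathbb E f_l(X_l,Y_l)$ over strategies on block $l$ alone. For every strategy on the whole transmission and every $\eta>0$,*
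$$\Pr\Big(\sum_l f_l(X_l,Y_l)\ge\sum_l\alpha_l+2\eta L\Big)\le2e^{-2\eta^2L}.$$

**Lemma 2.** *$C(\mathcal W)>0$ if and only if $\mathcal O(P_0)\cap\mathcal O(P_1)=\emptyset$ for some $n$ and some $P_0,P_1$ on $\mathcal X^n$. For fixed alphabets, the channels of positive capacity form an open set. If $C(\mathcal W)=0$, every code with $N\ge2$ has average error at least $1/6$.*

**Lemma 3.** *Let $\mathcal A$ be oblivious, $0<R<C_{\mathrm r}(\mathcal A)$ and $\epsilon>0$. For all large $n$ there are a stochastic encoder for $\lceil2^{nR}\rceil$ messages and a decoder with lists of size at most $n^2$ such that, for every message and every state sequence, the list contains the message with probability at least $1-\epsilon$.*

## III. Superactivation with Stochastic Codes

### A. The merging channel

Let $\mathbb T=\{0,1,2\}$.

**Definition 4 (The channel $\mathcal G$).** The input and observation alphabets are $\mathbb T\cup\{*\}$, and the output alphabet is $\mathbb T$. The states are the ordered pairs $(a\to b)$ of distinct elements of $\mathbb T$.

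- On input $x\in\mathbb T$, the adversary observes a uniformly random element of $\mathbb T\setminus\{x\}$. In state $(a\to b)$, the output is $b$ if $x=a$, and is $x$ otherwise.
- On input $*$, the adversary observes $*$. The output is uniform on $\mathbb T$ in every state.

We call a position *active* if its input is not $*$. The channel has two properties.

**(P1)** After observing $z\in\mathbb T$, the adversary can force any output $b\ne z$. It uses the state $(a\to b)$ with $\{a,b\}=\mathbb T\setminus\{z\}$, since the input must be $a$ or $b$.

**(P2)** If $X$ is uniform on $\mathbb T$, then $\Pr(Y=X\mid Z=z,S=s)\ge1/2$ for all $z\in\mathbb T$ and all $s$. Indeed, given $z$ there are two equally likely inputs, and a state changes at most one of them.

The first property lets the adversary make the output look like noise. The second prevents it from making the output independent of the input.

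**Lemma 4.** *Let $X^\ell$ have any distribution on $(\mathbb T\cup\{*\})^\ell$, and let $B$ be the set of active positions. Let $q_1,\dots,q_\ell$ be distributions on $\mathbb T$ with all entries at most $1/2$. There is a strategy under which the adversary knows $Y_B$ and, given $B$, the outputs $Y_i$ for $i\in B$ are independent with distributions $q_i$. In particular, the adversary can make $Y^\ell$ uniform on $\mathbb T^\ell$ and independent of $B$.*

*Proof:* The adversary sees $B$, and the outputs outside $B$ are fresh uniform symbols. We may therefore condition on $B$ and assume that all positions are active.

We define the strategy one position at a time. Suppose that the adversary has forced $Y^{i-1}$ using only $Z^{i-1}$ and its own coins. Condition on $Y^{i-1}=y^{i-1}$. Let $\pi$ be the resulting distribution of $X_i$ under the strategy defined so far. Since the observation channel is memoryless, $(X_i,Z_i)$ has conditional distribution $\pi(x)U(z|x)$.

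The adversary draws $X'$ from the conditional distribution of $X_i$ given $Z_i$ and $y^{i-1}$. Then $(X',Z_i)$ also has distribution $\pi(x)U(z|x)$. Let $X''$ be the symbol different from both $X'$ and $Z_i$. Given $X'$, it is uniform on $\mathbb T\setminus\{X'\}$.

The adversary forces the output $X''$ with probability $2q_i(X'')$, and forces $X'$ otherwise. Both choices are possible by (P1). Given $X'=x$, each $y\ne x$ is output with probability $\frac12\cdot2q_i(y)=q_i(y)$, and so $x$ is output with probability $q_i(x)$. Hence $Y_i$ has distribution $q_i$ given every $y^{i-1}$, and the adversary knows its value. ∎

### B. Selecting a message from a list

**Lemma 5.** *Fix $\gamma,\eta\in(0,1]$, an integer $k$, and an oblivious AVC $\mathcal A$ with $C_{\mathrm r}(\mathcal A)>0$. Let the sets $B_m\subseteq[nk]$ satisfy*
$$|B_m\setminus B_{m'}|\ge\gamma nk\qquad\text{for all }m\ne m'.$$
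*For message $m$, let the inputs to $nk$ uses of $\mathcal G$ be independent and uniform on $\mathbb T$ within $B_m$, and $*$ elsewhere. Suppose that the receiver has a list $\mathcal L$ of at most $n^2$ messages. Suppose also that, given $m$, the adversary's observations and all states, $\mathcal L$ is independent of the inputs and outputs of $\mathcal G$.*

*Then $\lfloor\eta n\rfloor$ further uses of $\mathcal A$ allow the receiver to find $m$ with error probability at most $\Pr(m\notin\mathcal L)+o(1)$. The $o(1)$ term is uniform over messages and strategies.*

*Proof:* Let $t=\lceil\sqrt n\rceil$. The transmitter privately draws a uniform $t$-element subset $J$ of $[nk]$ and forms the tag $\tau=(J,X_J)$. There are at most $(4nk)^t=2^{o(n)}$ possible tags. The transmitter sends $\tau$ over the further uses of $\mathcal A$ with the code of Lemma 3, using fresh coins.

The receiver obtains a list $\mathcal K$ of at most $n^2$ tags. The fresh coins are independent of the tag and the states, so $\Pr(\tau\notin\mathcal K)=o(1)$.

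Say that a tag $(J',v)$ *favors $m_1$ over $m_2$* if the set $D=J'\cap(B_{m_1}\setminus B_{m_2})$ satisfies
$$|D|\ge\frac{\gamma t}{2}\qquad\text{and}\qquad|\{i\in D:Y_i=v_i\}|\ge\frac5{12}|D|.$$
A message $m_1\in\mathcal L$ *qualifies* if, for every other $m_2\in\mathcal L$, some tag in $\mathcal K$ favors $m_1$ over $m_2$. The receiver outputs the qualifying message if it is unique, and an arbitrary message otherwise. We bound two failure events.

*Case 1. The true tag fails to favor $m$ over some $m'\in\mathcal L\setminus\{m\}$.* Condition on the observations, all states, and $\mathcal L$. The adversary sees nothing of the input to $\mathcal A$, so $J$ is still uniform. The inputs $X_i$ for $i\in B_m$ are independent of each other and of $J$, and each is uniform on $\mathbb T\setminus\{Z_i\}$.

Fix $m'\in\mathcal L\setminus\{m\}$. Hoeffding's inequality for sampling without replacement gives $\Pr(|D|<\gamma t/2)\le e^{-\gamma^2t/2}$. Given $J$, the events $\{Y_i=X_i\}$ for $i\in D$ are independent, and each has probability at least $1/2$ by (P2). If $|D|\ge\gamma t/2$, their frequency is below $5/12$ with probability at most $e^{-\gamma t/144}$. This case therefore has probability at most
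$$n^2\big(e^{-\gamma^2t/2}+e^{-\gamma t/144}\big).$$

*Case 2. Some tag in $\mathcal K$ favors some $m'\in\mathcal L\setminus\{m\}$ over $m$.* This comparison reads only outputs outside $B_m$. Those outputs are i.i.d. uniform on $\mathbb T$ and independent of $(\mathcal L,\mathcal K)$. Each matches the corresponding tag symbol with probability at most $1/3$. By Hoeffding's inequality and a union bound, this case has probability at most $n^4e^{-\gamma t/144}$.

Both bounds tend to zero. Suppose that $m\in\mathcal L$, $\tau\in\mathcal K$, and neither case occurs. Then $m$ qualifies, and no other message does. ∎

### C. Proof of Theorem 1

By Lemma 4, the uniform distribution lies in $\mathcal O(P)$ for every input distribution $P$ of $\mathcal G^{\otimes k}$, at every blocklength. Lemma 2 gives $C(\mathcal G^{\otimes k})=0$.

*Achievability.* Let $0<R<\min\{C_{\mathrm r}(\mathcal A),k\}$. By the Gilbert–Varshamov bound, for some $\gamma>0$ and all large $n$ there is a binary code of length $nk$ with minimum distance at least $2\gamma nk$ and at least $(nk+1)\lceil2^{nR}\rceil$ words. Choose $\lceil2^{nR}\rceil$ words of a common weight. Their supports $B_m$ satisfy the hypothesis of Lemma 5.

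Choose $\eta>0$ with $R<(1-\eta)C_{\mathrm r}(\mathcal A)$. Send $m$ over $n-\lfloor\eta n\rfloor$ uses of $\mathcal A$ with the code of Lemma 3, using independent coins. The resulting list contains $m$ with probability $1-o(1)$. It depends only on $m$, these coins, the states, and the noise of $\mathcal A$. Lemma 5, applied with the remaining uses of $\mathcal A$, shows that $R$ is achievable.

For the converse, fix an $(N,n)$-code with maximal error $\epsilon$, and let $M$ be uniform. Write $\tilde X,\tilde Y$ for the input and output sequences of $\mathcal A$. Write $Y$ for the output of the $nk$ uses of $\mathcal G$, and $B$ for their active set.

For each message, the adversary applies Lemma 4 to the distribution of the input to $\mathcal G$ given that message. This makes $Y$ uniform and independent of $(M,B)$. We complete the attack in two ways.

*The bound $C_{\mathrm r}(\mathcal A)$.* On $\mathcal A$, use i.i.d. states from a minimizing distribution in Definition 1, independently of everything else. Then $(M,Y)-\tilde X-\tilde Y$ is a Markov chain, and
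$$I(M;Y,\tilde Y)=I(M;\tilde Y\mid Y)\le I(\tilde X;\tilde Y)\le nC_{\mathrm r}(\mathcal A).$$
Fano's inequality gives $(1-\epsilon)\log N\le nC_{\mathrm r}(\mathcal A)+1$.

*The bound $k$.* The adversary knows $(B,Y_B)$. With fresh coins, it draws $(M',\tilde X')$ from the conditional distribution of $(M,\tilde X)$ given $(B,Y_B)$. It generates the states of $\mathcal A$ by applying the symmetrizing kernel to $\tilde X'$.

Given $(B,Y_B)$, the pairs $(M,\tilde X)$ and $(M',\tilde X')$ are i.i.d. The distribution of $\tilde Y$ is symmetric in these pairs, and the outputs outside $B$ are independent noise. Hence the decoder outputs $M$ and $M'$ with equal probability, so
$$2(1-\epsilon)\le1+\Pr(M=M').$$
Since $Y_B$ is independent of $M$ given $B$,
$$\Pr(M=M')=\sum_{b,m}\Pr(B=b,M=m)\Pr(M=m\mid B=b)\le\frac{2^{nk}}N .$$
Here we used $\Pr(B=b,M=m)\le1/N$ and the fact that $B$ has at most $2^{nk}$ values. At every rate above $k$, we obtain $\epsilon\ge\frac12-o(1)$. ∎

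*Remark 1.* If $C_{\mathrm r}(\mathcal A)=0$, some state distribution makes the output of $\mathcal A$ independent of its input. By Lemma 2, such a channel cannot take part in superactivation. Thus a zero-capacity oblivious AVC can be superactivated by a myopic AVC if and only if its random-code capacity is positive.

### D. Proof of Theorem 2

An input of $\mathcal H_K$ is a pair $(u,x)\in[K]\times\mathbb T$. The channel runs $K$ copies of $\mathcal G$, with input $x$ in copy $u$ and input $*$ in the others. The adversary receives the $K$ observations, which reveal $u$. It chooses the $K$ states and an additional symbol $u'\in[K]$. The receiver obtains the $K$ outputs and the unordered set $\{u,u'\}$.

*Zero capacity.* Fix input distributions $P_0,P_1$ of blocklength $n$. Under $P_j$, the adversary uses Lemma 4 to make the $nK$ ternary outputs uniform and independent of $u^n$. Independently, it draws $u'^n$ from the $u^n$-marginal of $P_{1-j}$. The output distribution is the same for $j=0$ and $j=1$. By Lemma 2, $C(\mathcal H_K)=0$.

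*Achievability.* Let $0<R<\log K-1$ and $N=\lceil2^{nR}\rceil$. Draw $2N$ words independently and uniformly from $[K]^n$. The probability that some product of $n$ two-element sets contains at least $L$ of them is at most
$$K^{2n}\big(2N(2/K)^n\big)^L .$$
This tends to zero for a sufficiently large constant $L$.

Let $h$ be the binary entropy function. For $\delta<1/2$, a given word has another word within Hamming distance $\delta n$ with probability at most
$$2N\,2^{n(h(\delta)+\delta\log K)}K^{-n}.$$
This tends to zero for small $\delta>0$. By Markov's inequality, with high probability at most $N$ words have such a neighbor. After deleting them, we can retain $N$ words $u^n(m)$ at pairwise distance at least $\delta n$, with fewer than $L$ in any product of two-element sets.

To send $m$, use $u^n(m)$ together with independent uniform ternary symbols. The receiver lists the words consistent with all the sets $\{u_i,u'_i\}$. This list contains $m$, has size below $L$, and is a function of $m$ and the states. The active sets $B_m=\{(i,u_i(m)):i\in[n]\}$ satisfy $|B_m\setminus B_{m'}|\ge\delta n$.

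Lemma 5 applies with $k=K$, $\gamma=\delta/K$ and $\eta=1$. Hence every rate below $\log K-1=\log(3K)-\log6$ is achievable. ∎

## IV. Overwritability and Symmetrizability

### A. Proof of Theorem 3

*(a)* The all-idle input produces $q^{\otimes n}$ under every strategy. Therefore the sets $\mathcal O(P)$ intersect pairwise if and only if they all contain $q^{\otimes n}$. The claim follows from Lemma 2.

*(b)* Suppose that $\mathcal W$ is $U$-overwritable to $q$. Applying the overwriting kernel at each position makes its output i.i.d. $q$ and independent of the inputs to both channels. Given input distributions $P_0,P_1$ for the product, under $P_j$ the adversary also symmetrizes $\mathcal A$ with an independent sample from the $\mathcal A$-marginal of $P_{1-j}$. The two output distributions agree, so the capacity is zero.

Conversely, suppose that $\mathcal W$ is not $U$-overwritable to $q$. Let $X$ be uniform on $\mathcal X$. The distributions of $(X,Y)$ produced by single-letter strategies form a compact convex set that does not contain $P_X\times q$. Choose a function $f(x,y)$ whose expectation strictly separates them, with the larger values on that set.

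Subtract $\sum_{y'} q(y')f(x,y')$ from $f(x,y)$. This preserves the separation, because all the distributions involved have the same $X$-marginal. After an affine rescaling, we have $f:\mathcal X\times\mathcal Y\to[0,1]$ and constants $\mu$ and $\eta>0$ such that
$$\sum_yq(y)f(x,y)=\mu\quad\text{for every }x,\qquad\qquad\min_Q\mathbb Ef(X,Y)\ge\mu+3\eta .$$

We construct a code with two messages. Let $n=\lceil ct\rceil$, where $c\ge1$ and $cC_{\mathrm r}(\mathcal A)>\log|\mathcal X|$. The transmitter draws $V^t$ uniformly from $\mathcal X^t$ and sends it over $\mathcal A$ using Lemma 3. On the first $t$ uses of $\mathcal W$, it sends $V^t$ for message 1 and idle symbols for message 0. All remaining uses of $\mathcal W$ are idle.

The receiver declares message 1 if some word $v^t$ in its list satisfies
$$\frac1t\sum_{i=1}^t f(v_i,Y_i)\ge\mu+\eta ,$$
and declares message 0 otherwise.

Under message 0, the sequence $Y^t$ is i.i.d. $q$ and independent of the list. The error probability is then at most $n^2e^{-2\eta^2t}$. Under message 1, the word $V^t$ is listed with probability $1-o(1)$. By Lemma 1 applied to $1-f$, it fails the test with probability at most $2e^{-2\eta^2t}$.

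For large $t$ the maximal error is below $1/2$, so the two messages have disjoint sets of output distributions. Lemma 2 completes the proof. ∎

### B. Proof of Theorem 4

Every $U$-symmetrizable channel has zero capacity. Indeed, under $P_j$ the adversary draws $x'^n$ from $P_{1-j}$ and applies the symmetrizing kernel at each position, and the two output distributions agree. Also, a product of symmetrizing kernels symmetrizes the product channel.

It remains to show that zero capacity implies $U$-symmetrizability when $Z=u(X)$ for a function $u$. We adapt the type argument of [8].

Fix nonempty fibers $\mathcal X_0=u^{-1}(z_0)$ and $\mathcal X_1=u^{-1}(z_1)$, possibly equal. We claim that there are kernels $Q_0,Q_1$ such that, for all $a\in\mathcal X_0$, $b\in\mathcal X_1$ and $y$,
$$\sum_sQ_0(s|b)W(y|a,s)=\sum_sQ_1(s|a)W(y|b,s).\tag{1}$$
The claim, applied once to each unordered pair of fibers, is sufficient. If $z_0\ne z_1$, set $Q(\cdot|z_0,b)=Q_0(\cdot|b)$ and $Q(\cdot|z_1,a)=Q_1(\cdot|a)$. If $z_0=z_1$, use the kernel $(Q_0+Q_1)/2$. Its symmetry follows from (1) and from (1) with $a$ and $b$ exchanged.

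To prove the claim, fix $K$ and let $n$ be a large multiple of $|\mathcal X_0|^K|\mathcal X_1|^K$. Choose words $\mathbf a_1,\dots,\mathbf a_K\in\mathcal X_0^n$ and $\mathbf b_1,\dots,\mathbf b_K\in\mathcal X_1^n$ whose joint type is uniform on $\mathcal X_0^K\times\mathcal X_1^K$.

Let $P_0$ send $\mathbf a_j$ for a uniform index $j$, and let $P_1$ send $\mathbf b_k$ for a uniform index $k$. Under either distribution the observation is constant, so the state sequence is independent of the index. By Lemma 2, there is an output distribution $\nu\in\mathcal O(P_0)\cap\mathcal O(P_1)$.

Mutual informations between fixed sequences will refer to their joint type. Put $\mathbf b=(\mathbf b_1,\dots,\mathbf b_K)$. Independence in the joint type gives, for every state sequence $\mathbf s$,
$$\sum_jI(\mathbf a_j;\mathbf s,\mathbf b)\le I(\mathbf a_1,\dots,\mathbf a_K;\mathbf s\mid\mathbf b)\le\log|\mathcal S| .$$
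Hence at least three quarters of the indices $j$ satisfy
$$I(\mathbf a_j;\mathbf s,\mathbf b)\le\frac{4\log|\mathcal S|}K .\tag{2}$$

Let $E_0$ be the set of outputs $\mathbf y$ for which some pair $(j,\mathbf s)$ satisfies both (2) and the following condition. The type of $(\mathbf a_j,\mathbf b,\mathbf s,\mathbf y)$ is within variational distance $1/K$ of the type of $(\mathbf a_j,\mathbf b,\mathbf s)$ multiplied by $W(y|a,s)$.

The law of large numbers holds uniformly in $(j,\mathbf s)$, so $\nu(E_0)>1/2$ for large $n$. Define $E_1$ by exchanging the two families of words. Then $\nu(E_1)>1/2$ as well, so there is a $\mathbf y\in E_0\cap E_1$. Let $(j,\mathbf s)$ and $(k,\mathbf s')$ witness its membership in the two sets.

Let $Q_0$ be the conditional type of $\mathbf s$ given $\mathbf b_k$, and let $Q_1$ be that of $\mathbf s'$ given $\mathbf a_j$. By (2) and Pinsker's inequality, the type of $(\mathbf a_j,\mathbf b_k,\mathbf y)$ is within $O(K^{-1/2})$ of
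$$\frac1{|\mathcal X_0||\mathcal X_1|}\sum_sQ_0(s|b)W(y|a,s).$$
By the same argument, it is within $O(K^{-1/2})$ of the corresponding expression with $Q_1(s|a)W(y|b,s)$. So (1) holds up to $O(K^{-1/2})$, with a constant depending only on the alphabets. Letting $K\to\infty$ along a subsequence on which the kernels converge proves the claim. ∎

## V. Stability under Perturbation

After a perturbation of $\mathcal G$, the adversary can no longer compute the output. It is enough, however, for it to keep a variable $V$ that makes the input and output conditionally independent. The same kind of Markov condition appears in the intrinsic information of Maurer and Wolf [21].

**Lemma 6.** *Let $\mathcal V$ be a finite set, and let $q$ and $r_v$, $v\in\mathcal V$, be distributions on $\mathcal Y$. Suppose that for every distribution $\pi$ on $\mathcal X$ there is a kernel $\Lambda_\pi(v,s|z)$ satisfying*
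$$\sum_{z,s}U(z|x)\Lambda_\pi(v,s|z)\big[W(\cdot|x,s)-r_v\big]=0\qquad\text{for all }x,v,\tag{3}$$
$$\sum_{x,z,v,s}\pi(x)U(z|x)\Lambda_\pi(v,s|z)\big[r_v-q\big]=0.\tag{4}$$
*Then $\mathcal W$ is block overwritable to $q$, and $C(\mathcal W)=0$.*

*Proof:* Fix $P$ on $\mathcal X^n$. At position $i$, let $\pi_i$ be the distribution of $X_i$ given $V^{i-1}$ under the strategy defined so far. The adversary draws $(V_i,S_i)$ from $\Lambda_{\pi_i}(\cdot|Z_i)$. Put
$$c_i(v|x)=\sum_{z,s}U(z|x)\Lambda_{\pi_i}(v,s|z),$$
which depends on the past only through $v^{i-1}$. Summing over observations and states and using (3), we get
$$\Pr(x^n,v^n,y^n)=P(x^n)\prod_ic_i(v_i|x_i)\,r_{v_i}(y_i).$$
Thus $\Pr(Y^n=y^n)=\mathbb E\prod_ir_{V_i}(y_i)$. By (4), $\mathbb E[r_{V_i}\mid V^{i-1}]=q$. Taking conditional expectations from $i=n$ down to $i=1$ gives $\Pr(Y^n=y^n)=\prod_iq(y_i)$. Lemma 2 then gives zero capacity. ∎

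*Proof of Theorem 5:* We choose a base pair of channels and show that all nearby pairs superactivate.

*The oblivious channel.* Let $\mathcal A_0$ have binary inputs, states and outputs, with
$$\Pr(Y=1\mid x,s)=\frac{1+x+2s}5 .$$
For every sufficiently close channel, input 1 makes output 1 strictly more likely than input 0 does, in both states. So $C_{\mathrm r}>0$.

Also, for each input there is a state distribution that makes the output uniform, since $1/2$ is interior to both $[1/5,3/5]$ and $[2/5,4/5]$. Let $Q(\cdot|x')$ be this distribution for the input $1-x'$. This kernel symmetrizes the channel, so its capacity is zero.

*The myopic channel.* Replace the input $*$ of $\mathcal G$ by three inputs $*_0,*_1,*_2$, all observed as $*$. On input $*_j$ and state $(a\to b)$, let the output be $b+j$ modulo 3. Call the resulting channel $(W_0,U_0)$. For every input and every $y\in\mathbb T$, some state now forces the output $y$.

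Add a component $e\in\mathbb T$ to the state, and add an observation symbol $\hat x$ for each input $x$. Write $\mathbf 1_w$ for the point mass at $w$. For $0\le\theta<1$, define $\mathcal G_\theta$ by
$$W_\theta(\cdot|x,(a\to b),e)=(1-\theta)W_0(\cdot|x,(a\to b))+\theta\mathbf 1_e,$$
$$U_\theta(\cdot|x)=(1-\theta)U_0(\cdot|x)+\theta\mathbf 1_{\hat x}.$$

At $\theta=0$, the transmitter can simulate $\mathcal G$ by sending an independent, uniformly chosen $*_j$ in place of each $*$. Theorem 1 gives $C(\mathcal A_0\otimes\mathcal G_0)>0$. By the openness in Lemma 2, we may fix $\theta\in(0,1)$ such that the product has positive capacity for every pair near $(\mathcal A_0,\mathcal G_\theta)$. It remains to verify the hypothesis of Lemma 6 for every channel near $\mathcal G_\theta$.

*A solution at $\mathcal G_\theta$.* Let $q$ be uniform on $\mathbb T$ and let $\mathcal V=\mathbb T\cup\{*\}$. Set $r_*=q$ and $r_v=(1-\theta)\mathbf 1_v+\theta q$ for $v\in\mathbb T$. Given $\pi$, define a kernel as follows.

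- If $z\in\mathbb T$, perform one step of Lemma 4 with target $q$ and with $\pi$ conditioned on $\mathbb T$. Let $v$ be the symbol forced under $W_0$. If a required conditional distribution is undefined, force any $v\ne z$. Draw $e$ uniformly and independently.
- If $z=*$, set $v=*$ and draw the entire state uniformly.
- If $z=\hat x$, draw $(v,e)$ from a distribution $\lambda_x$ on $\mathcal V\times\mathbb T$. Choose $(a\to b)$ so that $W_0$ on input $x$ outputs $v$ if $v\in\mathbb T$, and an independent uniform symbol if $v=*$.

Suppose that the channel is $\mathcal G_\theta$ and every $\lambda_x$ is uniform. In each of the three cases, the output given $(x,v)$ then has distribution $r_v$, and $r_V$ has mean $q$ when $X\sim\pi$. So (3) and (4) hold.

*Nearby channels.* The left sides of (3) and (4) are vectors whose entries sum to zero, and they are affine functions of $\lambda=(\lambda_x)_x$. At $\mathcal G_\theta$, change each $\lambda_x$ by a vector $d_x$ with $\sum_{v,e}d_x(v,e)=0$. The left sides change, respectively, by
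$$\theta^2\sum_ed_x(v,e)(\mathbf 1_e-q)\qquad\text{and}\qquad\theta\sum_x\pi(x)\sum_{v,e}d_x(v,e)\,r_v .$$

Changes with $\sum_ed_x(v,e)=0$ for all $x,v$ give arbitrary zero-sum values to the first expressions and make the second zero. Changes of the form $d_x(v,e)=c(v)/3$ with $\sum_vc(v)=0$ make the first expressions zero. Since $\theta<1$, they give an arbitrary zero-sum value to the second. The linear part of the system therefore has a right inverse that does not depend on $\pi$.

Now perturb $(W_\theta,U_\theta)$ by at most $\epsilon$. The coefficients of the affine system change by $O(\epsilon)$, uniformly in $\pi$, and its values remain zero-sum. For small $\epsilon$, its linear part still has a uniformly bounded right inverse. The system thus has a solution $\lambda$ within $O(\epsilon)$ of the uniform one, for every $\pi$. This solution is nonnegative when $\epsilon$ is small, so Lemma 6 applies. ∎

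## VI. Examples

**Example 1 (The binary adder).** Let $\mathcal A$ be the oblivious channel $Y=X+S$, with $X,S\in\{0,1\}$ and addition over the integers. It is symmetrizable, and its random-code capacity is $1/2$ [5], [8]. Theorem 1 gives
$$C(\mathcal A)=0,\qquad C(\mathcal G)=0,\qquad C(\mathcal A\otimes\mathcal G)=\tfrac12 .$$

**Example 2 (A certificate at blocklength one).** Let $\mathcal A$ be the oblivious channel with inputs and states in $\mathbb T\cup\{*\}$ whose output is the unordered set $\{x,s\}$. It is symmetrizable. Send the same symbol $X$ into $\mathcal A$ and $\mathcal G$, and let $Y$ be the output of $\mathcal G$.

If $X=*$, the set always contains $*$, and it contains $Y$ with probability at most $1/3$. If $X$ is uniform on $\mathbb T$, a strategy that always places $*$ in the set makes the set equal to $\{X,*\}$. By (P2), this contains $Y$ with probability at least $1/2$. The two sets of output distributions are disjoint, so Lemma 2 already shows superactivation.

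**Example 3 (The underlying authentication channel).** Delete the input $*$ from $\mathcal G$. Add a no-adversary state that keeps the input with probability $1/2$ and changes it to each other symbol with probability $1/4$. The no-adversary capacity is $\log3-3/2>0$.

All no-adversary transition probabilities are at most $1/2$. The adversary can therefore sample a codeword for a false message and, by Lemma 4, reproduce its no-adversary output distribution exactly. So the authentication capacity is zero.

The channel is nevertheless not $U$-overwritable. For uniform $X$, every strategy has $\Pr(Y=X)\ge1/2$, whereas an output independent of $X$ would give $1/3$. Hence the equivalence between multi-letter distribution overwritability and $U$-overwritability conjectured in [2] fails for this channel. By Theorem 3, a gap of this kind is necessary for an oblivious AVC to superactivate a channel with an idle input.

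## References

[1] M. Bakshi and O. Kosut, "On authentication against a myopic adversary using stochastic codes," in *Proc. IEEE ISIT*, 2023; arXiv:2305.07292.

[2] M. Bakshi, A. Beemer, O. Kosut, E. Graves, J. Kliewer, and P. Yu, "Authentication against a myopic adversary," arXiv:2001.03593, revised version.

[3] M. Bakshi, V. M. Prabhakaran, B. K. Dey, and O. Kosut, "Authentication over arbitrarily varying channels with causal adversaries," arXiv:2608.28939, 2026.

[4] A. Beemer, O. Kosut, J. Kliewer, E. Graves, and P. Yu, "Authentication against a myopic adversary," in *Proc. IEEE CNS*, 2019.

[5] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.*, vol. 31, 1960.

[6] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.

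[7] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inform. Theory*, vol. 31, 1985.

[8] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: positivity, constraints," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

[9] J. Kiefer and J. Wolfowitz, "Channels with arbitrarily varying channel probability functions," *Information and Control*, vol. 5, 1962.

[10] A. D. Sarwate, "Coding against myopic adversaries," in *Proc. IEEE ITW*, 2010.

[11] B. K. Dey, S. Jaggi, and M. Langberg, "Sufficiently myopic adversaries are blind," in *Proc. IEEE ISIT*, 2015.

[12] A. J. Budkuley, B. K. Dey, S. Jaggi, M. Langberg, A. D. Sarwate, and C. Wang, "Symmetrizability for myopic AVCs," in *Proc. IEEE ISIT*, 2020.

[13] G. Smith and J. Yard, "Quantum communication with zero-capacity channels," *Science*, vol. 321, 2008.

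[14] H. Boche and R. F. Schaefer, "Capacity results and super-activation for wiretap channels with active wiretappers," *IEEE Trans. Inform. Forensics Security*, vol. 8, 2013.

[15] J. Nötzel, M. Wiese, and H. Boche, "The arbitrarily varying wiretap channel—secret randomness, stability, and super-activation," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[16] R. F. Schaefer, H. Boche, and H. V. Poor, "Super-activation as a unique feature of secure communication in malicious environments," *Information*, vol. 7, art. 24, 2016.

[17] C. Arendt, J. Nötzel, and H. Boche, "Reliable communication under the influence of a state-constrained jammer: a novel perspective on receive diversity," arXiv:1710.10811, 2017.

[18] S. Strelchuk, "Parrondo's paradox and superactivation of classical and quantum capacity of communication channels with memory," arXiv:1305.1326, 2013.

[19] M. Langberg, "Private codes or succinct random codes that are (almost) perfect," in *Proc. IEEE FOCS*, 2004.

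[20] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[21] U. M. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inform. Theory*, vol. 45, 1999.

## Appendix A: Proof of Lemma 1

Let $g_l(z)$ be the largest conditional expectation of $f_l(X_l,Y_l)$ given $Z_l=z$, over fixed state sequences for block $l$. The variables $g_l(Z_l)$ are independent, lie in $[0,1]$, and have means $\alpha_l$.

Given all observations and all states, the pairs $(X_l,Y_l)$ are independent. The conditional mean of $f_l(X_l,Y_l)$ is at most $g_l(Z_l)$. By Hoeffding's inequality, each of the events
$$\sum_lg_l(Z_l)\ge\sum_l\alpha_l+\eta L,\qquad\qquad\sum_lf_l(X_l,Y_l)\ge\sum_lg_l(Z_l)+\eta L$$
has probability at most $e^{-2\eta^2L}$. The event in the lemma is contained in their union. ∎

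## Appendix B: Proof of Lemma 2

Suppose first that $\mathcal O(P_0)$ and $\mathcal O(P_1)$ always intersect. Given a code with $N\ge2$, split its messages into two groups, each of size at least $N/3$. Let $P_j$ be the input distribution for a uniform message from group $j$. Choose strategies $Q_0,Q_1$ that give a common output distribution.

Under this distribution, for at least one $j$ the decoder's output lies outside group $j$ with probability at least $1/2$. The strategy $Q_j$ then causes average error at least $1/6$. In particular, $C(\mathcal W)=0$.

Now suppose that $\mathcal O(P_0)$ and $\mathcal O(P_1)$ are disjoint. By compactness and convexity, some $f:\mathcal Y^n\to[0,1]$ satisfies
$$\max_{\nu\in\mathcal O(P_0)}\mathbb E_\nu f<\min_{\nu\in\mathcal O(P_1)}\mathbb E_\nu f .\tag{5}$$
Send a bit $j$ using independent blocks drawn from $P_j$. Decode by comparing the average of $f$ with the midpoint of the gap in (5). By Lemma 1, applied to $f$ and to $1-f$, a fixed number of blocks gives maximal error at most $1/8$.

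Use this as the inner code, with independent coins for each bit, for a binary outer code of positive rate and relative distance at least $1/3$. Apply Lemma 1 to the indicators of inner decoding errors. With probability tending to one, uniformly over messages and strategies, fewer than a fraction $1/6$ of the bits are wrong. Minimum-distance decoding then succeeds, so $C(\mathcal W)>0$.

Finally, for fixed $P_0,P_1$ and $f$, both sides of (5) are continuous in $(W,U)$. Positive capacity is therefore an open condition. ∎

## Appendix C: Proof of Lemma 3

We use the random coding theorem for AVCs together with Ahlswede's elimination lemma [5], [6], [20, Ch. 12], in the following form. For $0<R<C_{\mathrm r}(\mathcal A)$, $\epsilon>0$ and all large $n$, there are $n^2$ deterministic codes of blocklength $n$ with $\lceil2^{nR}\rceil$ messages such that, for every message and every state sequence, the error probability averaged over these codes is at most $\epsilon$.

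The transmitter privately selects one of these codes uniformly and encodes with it. The receiver runs all $n^2$ decoders and lists their outputs. The list contains the message whenever the decoder of the selected code succeeds. ∎
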